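\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}

\title{The Communication Cost of a Stable Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two parties, each of which privately holds a coherent (path independent) choice function over $n$ contracts, look for a stable agreement.
Lehmann's algorithm finds the one that is best for the proposing party, and can be run with $2n\log_2 n+O(n)$ bits of communication.
This is shown to be optimal, leading constant included, even among randomized protocols with any fixed positive probability of success.
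If any stable agreement will do, the expected communication can be halved, but $\Omega(n\log n)$ bits remain necessary for bounded-error protocols.
This holds even when the stable agreement is unique and one party merely picks the better contract from each of a private collection of disjoint pairs.
A proposed agreement can be checked with $O(n)$ bits, so finding is harder than checking.
The lower bounds use general coherent choice functions and do not apply to the marriage problem.
\end{abstract}

\section{Introduction}

The deferred acceptance algorithm of Gale and Shapley~\cite{GS} has been extended to markets in which preferences are described by choice functions, see~\cite{Roth,Blair,Fleiner,HM}.
Lehmann~\cite{Lehmann} aggregates each side of such a market into a single party, and obtains an \emph{agreement problem} between two choice functions over an unstructured set of $n$ contracts.
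Danilov and Koshevoy~\cite{DK} develop this view.
Lehmann solves the problem in a linear number of steps.
He stresses that the parties need to share little information, whereas efficient allocations may require exponential communication~\cite{NS}.
We ask how much further the shared information can be reduced.

The question has been studied for the marriage problem, in which a contract is a couple.
Segal~\cite{Segal} proved that a number of bits linear in the number of couples is needed.
Gonczarowski, Nisan, Ostrovsky and Rosenbaum~\cite{GNOR} extended this to randomized protocols between the two sides.
They pointed out that deferred acceptance spends a logarithmic factor more, and that the gap cannot be closed by nondeterministic lower bounds.
Chou and Lu~\cite{CL} obtained the logarithmic factor in restricted models.
For unrestricted protocols that find a stable agreement, the best earlier lower bound known to us is the $\Omega(n)$ inherited from marriage.

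Bounds of order $n\log n$ are known for neighboring problems.
Conitzer and Sandholm~\cite{CS} proved a deterministic one for iterated dominance, and Hajnal, Maass and Tur\'an~\cite{HMT} for graph connectivity.
Zhang~\cite{Zhang}, improving on Raz and Spieker~\cite{RS}, recently settled the nondeterministic complexity of connectivity, in a paper that also treats randomized protocols.
Connectivity can be encoded in the agreement that is best for one side, so its lower bounds carry over to that problem, with the loss of a constant factor.
None of these results is used below.

\section{About this paper}

\subsection{Goals and summary}

We determine the communication needed when both choice functions may be arbitrary coherent functions.
Logarithms are in base~2.
\begin{enumerate}
\item Finding the stable agreement that is best for a given side costs
$2n\log n\pm O(n\log\log n)$ bits, for deterministic protocols and for protocols with any fixed positive probability of success (Theorem~\ref{th:opt}).
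\item Finding some stable agreement costs $\Theta(n\log n)$ bits, for deterministic and for bounded-error protocols (Theorem~\ref{th:any}).
\end{enumerate}
The second result is the harder one.
A stable agreement has a certificate of $O(n)$ bits, so the proof must follow the conversation as it unfolds.

Several ideas come from elsewhere.
Stable outcomes are viewed as fixed points of monotone maps in~\cite{Fleiner,HM}, and En and Faenza~\cite{EF} build monotone constraints into choice functions.
Section~\ref{sec:opt} uses contracts as the write-once memory of Rivest and Shamir~\cite{WOM}, and partitions rectangles in the manner of~\cite{GLMWZ}.
Section~\ref{sec:any} uses pointer chasing~\cite{NW}, the device of revealing one party's input on some coordinates and the other's on the rest~\cite{BJKS}, and the pinning argument of~\cite{Montanari,RT}.

\subsection{Plan of this paper}

Section~\ref{sec:model} recalls the agreement problem and gives the upper bounds.
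Section~\ref{sec:layers} describes the choice functions used in both lower bounds.
Section~\ref{sec:opt} treats the optimal agreement.
Section~\ref{sec:any}, which is independent of Section~\ref{sec:opt}, treats arbitrary stable agreements.
Section~\ref{sec:open} lists open problems and Section~\ref{sec:concl} concludes.

\section{The agreement problem and its cost}\label{sec:model}

\subsection{Stable agreements}

Let $X$ be a set of $n$ contracts.
We write $A+x$ and $A-x$ for $A\cup\{x\}$ and $A-\{x\}$.

\begin{definition}
A function $f:2^X\to2^X$ is \emph{coherent} iff it satisfies
\begin{itemize}
\item Contraction: $f(A)\subseteq A$,
\item Irrelevance of rejected contracts (IRC): $f(A-x)\subseteq f(A)$ for $x\in A-f(A)$,
\item Substitutes: $B\cap f(A)\subseteq f(B)$ for $B\subseteq A$.
\end{itemize}
Given coherent $f_1$ and $f_2$, a set $S$ is a \emph{stable agreement} iff $f_1(S)=f_2(S)=S$ and no $x\notin S$ belongs to $f_1(S+x)\cap f_2(S+x)$.
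\end{definition}

Lehmann's algorithm starts from $Z_0=X$.
At step $j$, side~1 offers $f_1(Z_j)$, and the offers that side~2 rejects are deleted:
\[
Z_{j+1}=(Z_j-f_1(Z_j))\cup f_2(f_1(Z_j)).
\]
We use the following facts from~\cite{Lehmann}.
\begin{itemize}
\item When nothing is rejected, the offer is a stable agreement $S^*$. It is the unique one such that $f_1(S^*\cup S)=S^*$ for all stable agreements $S$. We call it \emph{optimal}.
\item An accepted offer is repeated: $f_2(f_1(Z_j))\subseteq f_1(Z_{j+1})$.
\item Every stable agreement is included in every $Z_j$.
\item Coherent functions on disjoint sets of contracts, applied side by side, form a coherent function.
\end{itemize}

\subsection{Protocols}

In a \emph{protocol}, side $i$ knows only $f_i$.
The sides share random bits, compute without restriction, and exchange bits interactively.
The transcript and the shared random bits determine the output.
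(Requiring only one side to know the output saves at most $n$ bits.)
The \emph{cost} is the largest possible number of bits exchanged.
Once the random bits are fixed, the pairs of inputs that produce a given prefix of the transcript form a Cartesian product, called a rectangle.

\begin{proposition}\label{pr:upper}
\begin{enumerate}
\item Whether a given set is a stable agreement can be decided with $n+O(1)$ bits.
\item A deterministic protocol finds $S^*$ with $2n\log n+O(n)$ bits.
\item A protocol that never errs finds a stable agreement with $n\log n+O(n)$ bits in expectation.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, side~1 says whether $f_1(S)=S$ and sends the set of all $x\notin S$ with $x\in f_1(S+x)$.
Side~2 then gives the answer.

For the second, run the algorithm.
At each step side~1 names the contracts it offers for the first time, and side~2 names those it rejects.
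Since accepted offers are repeated, this describes the run.
There are at most $n+1$ steps, and each contract is named at most twice.

For the third, toss a coin to choose the proposing side.
Suppose $x$ is rejected when side~1 proposes.
Then $x$ is in no stable agreement, and Substitutes gives $x\in f_1(S+x)$ for every stable agreement $S$.
If $x$ were offered when side~2 proposes, it would be rejected in that run too.
By symmetry $x\in f_2(S+x)$, which contradicts stability.
Hence each contract is named at most twice in the two runs together.
\end{proof}

\section{Layered choice functions}\label{sec:layers}

Partition $X$ into layers $X_0,\dots,X_L$.
A subscript such as ${<}\ell$ denotes a union over layers.
Let $\Phi,\Gamma:2^X\to2^X$ be monotone for inclusion.
For $A\subseteq X$, define the wanted sets $W_\ell$ by increasing $\ell$, and the refused sets $J_\ell$ by decreasing $\ell$:
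\[
W_\ell=X_\ell\cap\Phi(W_{<\ell}-A),\qquad
J_\ell=X_\ell\cap\Gamma(X_{\le\ell}\cup J_{>\ell}\cup A).
\]
Put
\begin{equation}\label{eq:layered}
f_1(A)=A\cap W_{\le L},\qquad f_2(A)=A-J_{\le L}.
\end{equation}
Note that $f_1$ depends only on $\Phi$ and $f_2$ only on $\Gamma$.

\begin{lemma}\label{le:coherent}
The functions in~(\ref{eq:layered}) are coherent.
\end{lemma}

\begin{proof}
Contraction is clear.
By induction over the layers, enlarging $A$ shrinks every $W_\ell$ and enlarges every $J_\ell$.
This gives Substitutes.
If $x\in A-f_1(A)$, then $x$ is in no $W_\ell$, so by induction deleting $x$ from $A$ changes no argument of $\Phi$.
If $x\in A-f_2(A)$, then $x\in X_{\le\ell}\cup J_{>\ell}$ for every $\ell$, so deleting $x$ changes no argument of $\Gamma$.
This gives IRC.
\end{proof}

With two layers, any pair of monotone maps can be represented.

\begin{lemma}\label{le:two}
Let $\varphi:2^{X_0}\to2^{X_1}$ and $\psi:2^{X_1}\to2^{X_0}$ be monotone. Then
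\[
f_1(A)=A\cap(X_0\cup\varphi(X_0-A)),\qquad f_2(A)=A-\psi(A\cap X_1)
\]
are coherent, and $S$ is a stable agreement iff $S\cap X_1=\varphi(X_0-S)$ and $X_0-S=\psi(S\cap X_1)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:coherent} to $\Phi(B)=X_0\cup\varphi(B\cap X_0)$ and $\Gamma(B)=\psi(B\cap X_1)$.
A set $S$ is a stable agreement iff it consists of exactly those $x$ that lie in $f_1(S+x)\cap f_2(S+x)$.
For $x\in X_1$ this condition reads $x\in\varphi(X_0-S)$.
For $x\in X_0$ it reads $x\notin\psi(S\cap X_1)$.
\end{proof}

\section{The cost of the optimal agreement}\label{sec:opt}

The protocol of Proposition~\ref{pr:upper} reveals the order of the offers and the order of the rejections.
We shall build instances in which both orders have to be revealed almost entirely.

\subsection{The instances}

Let $h=\lceil\log n\rceil$, $r=\lfloor n/(h^3(h+1))\rfloor$ and $Q=hr$.
We place $h^2$ independent markets side by side.
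Each has layers $X_0,\dots,X_h$ of $rh$ contracts each.
Leftover contracts are never chosen by either side.
In this subsection $X$ denotes the contracts of one market.

Each side holds a chain of sets that grows by $h$ contracts at a time:
\[
X_0=P_0\subset P_1\subset\dots\subset P_Q\ \text{ for side 1},\qquad
\emptyset=R_0\subset R_1\subset\dots\subset R_Q\ \text{ for side 2}.
\]
The chains are uniformly random subject to $P_{\ell r}=X_{\le\ell}$ and $R_{\ell r}=X_{<\ell}$ for all $\ell$.
Side $i$ also holds a family $\cD_i$ of \emph{stop sets}, which contains each subset of $X$ with probability $p=1/(hQ)$.
All these choices are independent.

Let $d_i(A)$ be $\lfloor(|A|-1)/h\rfloor$ if $A\in\cD_i$, and $\lfloor|A|/h\rfloor$ otherwise.
This is monotone in $A$.
Define the choice functions by~(\ref{eq:layered}), with
\[
\Phi(A)=P_{\min(d_1(A)+1,\,Q)},\qquad\Gamma(A)=R_{\max(d_2(A)-r,\,0)}.
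\]
Thus, for $j<Q$, the set $\Phi(R_j)$ is $P_{j+1}$, except that it is $P_j$ when $R_j\in\cD_1$.
Similarly $\Gamma(P_{j+1})$ is $R_{j+1}$, except that it is $R_j$ when $P_{j+1}\in\cD_2$.
Call the market \emph{complete} iff $R_j\notin\cD_1$ and $P_{j+1}\notin\cD_2$ for all $0\le j<Q$.

\begin{lemma}\label{le:run}
The optimal agreement of a market is $X_h$ iff the market is complete.
\end{lemma}

\begin{proof}
First, $f_1(X-R_j)=\Phi(R_j)-R_j$.
To see this, let $\ell=\lfloor j/r\rfloor$.
For layers $\ell'\le\ell$, the argument of $\Phi$ is, inductively, $X_{<\ell'}=R_{\ell'r}$, and so $W_{\ell'}=X_{\ell'}$.
For higher layers the argument is $R_j$.
Since $\Phi(R_j)\supseteq X_{\le\ell}$, the wanted contracts are exactly those of $\Phi(R_j)$.

Secondly, $f_2(A)=A-\Gamma(P_j)$ if $A=P_j-R_j$ or $A=P_j-R_{j-1}$.
Let $\ell=\lceil j/r\rceil$, so that $A\subseteq X_{\ell-1}\cup X_\ell$ and $\Gamma(P_j)\subseteq X_{<\ell}$.
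For layers $\ell'\ge\ell$, the argument of $\Gamma$ is, inductively, $X_{\le\ell'}=P_{\ell'r}$, and so $J_{\ell'}=\emptyset$.
For layer $\ell-1$ the argument is $P_j$, as required.

It follows that $Z_j=X-R_j$ until a stop set is met.
If none is met, the algorithm ends with $P_Q-R_Q=X_h$.
Otherwise it ends with $P_j-R_j$ or $P_{j+1}-R_j$ for some $j<Q$.
Both sets include $R_{j+1}-R_j$, which is nonempty and disjoint from $X_h$.
\end{proof}

\subsection{What a transcript can certify}

A short transcript can vouch that a set is not a stop set only if the set belongs to a short list.
From now on $\cD_i$ collects the stop sets of all markets, each tagged by its market, and $n$ is large.

\begin{lemma}\label{le:list}
Any set $\cB$ of inputs of side $i$ can be partitioned into a remainder of probability at most $2^{-2n^2}$ and pieces with the following property.
Each piece $\cB'$ has a list $\cL$ of at most $n^3$ sets such that, for every collection $\cJ$ of sets outside $\cL$,
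\[
\Pr(\cJ\cap\cD_i=\emptyset\mid\cB')\le(1-p)^{|\cJ|/2}.
\]
\end{lemma}

\begin{proof}
Suppose $\Pr(\cB)>2^{-2n^2}$.
Take $\cL$ maximal such that
$\Pr(\cL\cap\cD_i=\emptyset\mid\cB)\ge(1-p)^{|\cL|/2}$; the empty list qualifies.
Let $\cB'$ be the part of $\cB$ on which $\cL\cap\cD_i=\emptyset$.
Maximality gives the required inequality.
Moreover
\[
(1-p)^{|\cL|}\ge\Pr(\cB')\ge2^{-2n^2}(1-p)^{|\cL|/2},
\]
so $|\cL|\le3n^2/p\le n^3$.
Remove $\cB'$ from $\cB$ and repeat.
\end{proof}

\begin{theorem}\label{th:opt}
There is a constant $\kappa$ such that the following holds on the random instance above, uniformly over all protocols of cost at most $n^2$.
The probability that the output is $S^*$ while one of the sides sends fewer than $n\log n-\kappa n\log\log n$ bits tends to $0$.

Consequently, a protocol that finds $S^*$ with some fixed positive probability, for all pairs of coherent functions, has cost at least $2n\log n-O(n\log\log n)$.
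A protocol that always finds $S^*$ exchanges at least $(2-o(1))n\log n$ bits in expectation on some instance.
\end{theorem}

\begin{proof}
Fix the shared random bits.
We bound the number of bits sent by side~1.
The argument for side~2 is the same, with $R_0,\dots,R_{Q-1}$ in place of $P_1,\dots,P_Q$.

For each of the at most $2^{n^2}$ transcripts, apply Lemma~\ref{le:list} to side~2's factor of the rectangle.
The remainders have total probability at most $2^{-n^2}$.
Outside them, the transcript and side~2's input determine a piece and a list $\cL$.

Let $\eta=(\log h)/h$.
A market is incomplete with probability at most $2Qp=2/h$.
By Markov's inequality, with probability $1-o(1)$ at most $\eta h^2$ markets are incomplete.

By Lemma~\ref{le:run}, the output declares which markets are complete.
Condition on side~1's input, the transcript and the piece.
Suppose that at least $\eta h^2Q$ of the sets $P_j$, $j\ge1$, of markets declared complete lie outside $\cL$.
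Then the output is correct with probability at most
\[
(1-p)^{\eta h^2Q/2}\le e^{-(\log h)/2}=o(1).
\]
So, up to an event of probability $o(1)$, a correct output implies that all but $2\eta h^2Q$ of the $h^2Q$ sets $P_j$ lie in $\cL$.

Side~1's chains can then be described by giving, for each set, its position in $\cL$ or a blank, and for each blank the $h$ new contracts.
Since $h^2Q\le n/h$, a given list is compatible with at most
\[
(n^3+1)^{n/h}\,n^{2\eta n}=2^{O(n\log\log n)}
\]
tuples of chains.
The total number of tuples is
\[
\bigl((rh)!/(h!)^r\bigr)^{h^3}\ge(r/e)^{rh^4}=2^{n\log n-O(n\log\log n)}.
\]
For a fixed input of side~2, the bits of side~1 determine the transcript.
Hence at most $2^{b}$ lists arise in runs where side~1 sends fewer than $b$ bits, for any integer $b$.
The tuple is uniform and independent of side~2's input, so the first claim follows for $\kappa$ large enough.

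The second claim is immediate.
For the last one, stop the protocol after $n^2$ bits.
If its expected communication is at most $2n\log n$, this affects a fraction $o(1)$ of the runs.
\end{proof}

Together with Proposition~\ref{pr:upper}, this shows that insisting on optimality at least doubles the expected communication of error-free protocols, asymptotically.

\section{The cost of any stable agreement}\label{sec:any}

In the instances above, the last layers always form a stable agreement, which can be announced at once.
We now need instances in which the only stable agreement is hard to find.

\subsection{The instances}

Let $N=4\lfloor n/16\rfloor$, $k=\lfloor N^{1/20}\rfloor$ and $m=N/k$.
Take a set $V$ of $N$ \emph{wires} and a disjoint set $U$ of $N$ \emph{sources}.
The two layers are $X_0=V\times\{0,1\}$ and $X_1=U\times\{0,1\}$.
Leftover contracts are again never chosen.

Side~2 holds a bijection $\pi:V\to U$.
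Side~1 holds data $D$, which consist of
\begin{itemize}
\item maps $t:V\to\{1,\dots,k\}$ and $s:U\to\{1,\dots,k\}$, which assign a \emph{stage} to each wire and each source, and
\item a coloring $x^{j,y}\in\{0,1\}^U$ for each stage $j$ and each $y\in\{0,1\}^V$.
\end{itemize}
We draw $\pi$, $t$ and all the colorings uniformly and independently, and put $s=t\circ\pi^{-1}$.
Write $V_j=t^{-1}(j)$ and $U_j=s^{-1}(j)$.
For $y\in\{0,1\}^V$, let $y_{<j}$ be $y$ with the wires of stage at least $j$ set to $0$, and let $y_{\le j}=y_{<j+1}$.

The choice functions are those of Lemma~\ref{le:two}, for the monotone maps
\begin{align*}
\psi(B)&=\{(w,b):(\pi(w),b)\in B\},\\
\varphi(B)&=\{(u,x^{j,y_{<j}}(u)):1\le j\le k,\ u\in U_j,\ y\in\{0,1\}^V,\\
&\hspace{3cm}(w,y(w))\in B\text{ for all }w\text{ with }t(w)<j\}.
\end{align*}
Side~2 is very simple.
From each pair $\{(\pi(w),b),(w,b)\}$ it takes the first contract if it is available, and otherwise the second if that one is.

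Define colorings $\chi_j$ and a string $Y\in\{0,1\}^V$, stage by stage, by
\[
\chi_j=x^{j,Y_{<j}},\qquad Y(w)=\chi_j(\pi(w))\quad(w\in V_j).
\]

\begin{lemma}\label{le:unique}
There is exactly one stable agreement $S$, and $X_0-S$ is the graph of $Y$.
\end{lemma}

\begin{proof}
Let $S$ be a stable agreement, and use Lemma~\ref{le:two}.
Suppose $X_0-S$ is the graph of $Y$ on the stages before $j$.
Then for $u\in U_j$ the only pair $(u,b)$ in $S$ is $(u,\chi_j(u))$.
Hence for $w\in V_j$ the only pair $(w,b)$ outside $S$ is $(w,Y(w))$.
By induction this determines $S$.
\end{proof}

The idea of the lower bound is the following.
Consider two wires of the same stage and of different colors, and ask whether their sources could be exchanged.
If side~2 says little, the transcript often leaves this open until the parties reach that stage, because the coloring was unpredictable before.
Afterwards the question is settled.
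The moment at which it becomes settled therefore betrays the stage, and a short transcript cannot betray that much.

\subsection{Checkpoints and a random pair of wires}\label{sec:setup}

Until the end of Section~\ref{sec:guess} we assume that a deterministic protocol of cost at most $\varepsilon N\log k$ outputs $Y$ with probability at least $1-\varepsilon$.
Here $\varepsilon>0$ is a sufficiently small absolute constant, and $N$ is large in terms of $\varepsilon$.
Implied constants are absolute.
Put
\[
\lambda=k^{1/20},\qquad\beta=k^{-3},\qquad\delta=\sqrt{(\log N)/N}.
\]

Let $\Pi$ be the transcript, let $c=\lceil\varepsilon m\rceil$, and let $T=\lceil k\log k\rceil$.
The transcript at \emph{checkpoint} $i$, denoted $\Pi_i$, consists of the first $ic$ bits of $\Pi$, or all of $\Pi$ if it is shorter.
Thus $\Pi_T=\Pi$.
Let $\cB_i$ be side~2's factor of the rectangle of $\Pi_i$. Then:
\begin{equation}\label{eq:rect}
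\text{given }(D,\Pi_i),\ \pi\text{ is uniform on }\{\pi'\in\cB_i:s\circ\pi'=t\}.
\end{equation}

Say that $Y_{\le j}$ is \emph{light} at checkpoint $i$ iff its actual value has conditional probability less than $N^{-5}$ given $(D,\Pi_i)$.
Let $\tau_j$ be the last $i\in\{1,\dots,T\}$ at which $Y_{\le j}$ is light, or $0$ if there is none.
Write $\tau=(\tau_0,\dots,\tau_k)$.
We have $0=\tau_0\le\tau_1\le\dots\le\tau_k$ and $H(\tau)=o(N)$.
Since $\Pi$ names a single candidate for $Y$,
\begin{equation}\label{eq:end}
\Pr(\tau_k=T)\le\varepsilon+N^{-5}.
\end{equation}

We now make auxiliary choices $\omega$, uniformly and independently of each other and of the inputs.
They are an ordering $v_1,\dots,v_N$ of $V$, a number $a\in\{1,\dots,N/4\}$, and a number $r\in\{N/4+1,\dots,N/2\}$.
Put
\[
M=\{v_{a+1},\dots,v_N\},\qquad F=\{v_1,\dots,v_r\},\qquad v=v_{r+1},\qquad v'=v_{r+2},
\]
and write $\pi_F$ for the restriction of $\pi$ to $F$.
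Unless stated otherwise, conditional laws, entropies and informations are also conditioned on $\omega$.

We use two standard inequalities for the Kullback--Leibler divergence.
Pinsker's inequality bounds the total variation distance between $\mu$ and $\nu$ by $\sqrt{\mathrm{KL}(\mu\|\nu)}$.
Also, for $\theta>1$,
\begin{equation}\label{eq:tail}
\mu\{z:\mu(z)>\theta\nu(z)\}\le\frac{\mathrm{KL}(\mu\|\nu)+1}{\log\theta},
\end{equation}
because the negative terms of the divergence sum to at least $-1$.

\begin{lemma}[Pinning]\label{le:pin}
Let $G$ and $\xi$ be functions of the inputs and of $M$. Then
\begin{enumerate}
\item $I(\xi;\pi(v)\mid G,\pi_F)\le4H(\xi\mid G)/N$,
\item $I(\xi;\pi(v),\pi(v')\mid G,\pi_F)\le8H(\xi\mid G)/N$,
\item $I(\pi(v);\pi(v')\mid G,\pi_F)\le4(\log N)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims are the chain rule, averaged over the $N/4$ values of $r$.
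For the third, let $e_r=H(\pi(v_{r+1})\mid G,\pi(v_1),\dots,\pi(v_r))$.
Since $G$ does not depend on the order within $M$, the wires $v_{r+1}$ and $v_{r+2}$ are exchangeable.
So for fixed $r$ the information is $e_r-e_{r+1}$, and these differences telescope.
\end{proof}

\subsection{Stages are hard to guess}

For $w\in M$, let $\alpha_w$ be the conditional law of $t(w)$ given $\pi$, $\Pi$, $\tau$ and the restriction of $t$ to $M-w$.
Call $w$ \emph{exposed} iff $\alpha_w(t(w))>k^{-3/4}$.
The set $E$ of exposed wires depends only on the inputs and on $M$.

\begin{lemma}\label{le:hard}
We have $\Pr(v\in E)=O(\varepsilon)$, and hence $\Ex|E|=O(\varepsilon N)$.
If $g$ is a function of $\omega$, $\pi$, $\Pi$, $\tau$ and the restriction of $t$ to $M-\{v,v'\}$, then
\[
\Pr\bigl(t(v)=t(v')=g\ \text{ and }\ v,v'\notin E\bigr)\le k^{-3/2}+O(\delta).
\]
\end{lemma}

\begin{proof}
The triple $(M,v,v')$ has the same law as $(M,v_{a+1},v_{a+2})$.
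For $0\le\ell<N$ let
\[
e_\ell=H\bigl(t(v_{\ell+1})\mid\pi,\Pi,\tau,t(v_{\ell+2}),\dots,t(v_N)\bigr).
\]
Since $t$ is uniform and independent of $\pi$,
\[
\sum_\ell(\log k-e_\ell)=I(t;\pi,\Pi,\tau)\le H(\Pi,\tau)\le\varepsilon N\log k+o(N).
\]
The terms are nonnegative.
So the expected divergence of $\alpha_v$ from the uniform law is at most $4\varepsilon\log k+o(1)$.
Inequality~(\ref{eq:tail}) with $\theta=k^{1/4}$ gives the first claim.

Let $q$ be the conditional law of $(t(v),t(v'))$ given the arguments of $g$.
Let $q_1,q_2$ be its marginals, and let $\Delta$ be its total variation distance from their product.
By exchangeability the conditional mutual information of $t(v)$ and $t(v')$ is the average of $e_{a+1}-e_a$, which is at most $4(\log k)/N$.
Hence $\Ex\Delta=O(\delta)$.

The event in the statement has conditional probability $0$, unless $q(g,g)\le k^{-3/4}q_1(g)$ and $q(g,g)\le k^{-3/4}q_2(g)$.
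In that case it has conditional probability $q(g,g)$, and
\[
q(g,g)^2\le k^{-3/2}q_1(g)q_2(g)\le k^{-3/2}(q(g,g)+\Delta).
\]
This implies $q(g,g)\le k^{-3/2}+\Delta$.
\end{proof}

\subsection{The odds of an exchange}

Let $F'=F\cup\{v,v'\}$, and let $\bar\pi$ be $\pi$ with its values at $v$ and $v'$ exchanged.
For $\sigma\in\{\pi,\bar\pi\}$, let $\nu_i(\sigma)$ be the number of $\pi'\in\cB_i$ that agree with $\sigma$ on $F'$ and satisfy $s(\pi'(w))=t(w)$ for all $w\notin F'$.
The \emph{odds} at checkpoint $i$ are
\[
\rho_i=\nu_i(\bar\pi)/\nu_i(\pi).
\]
They have two properties.

First, each $\pi'$ being counted maps $V-F'$ onto $\pi(V-F')$, and on this set $s=t\circ\pi^{-1}$.
So $\rho_i$ is determined by $\omega$, $\pi$, $\Pi$ and the restriction of $t$ to $V-F'$.
Note that $V-F'\subseteq M-\{v,v'\}$.

Secondly, let $p_i$ be the conditional law of $z=(\pi(v),\pi(v'))$ given $(D,\Pi_i,\pi_F)$, and let $\bar z$ be the reversed pair.
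If $t(v)=t(v')$, then~(\ref{eq:rect}) gives $\rho_i=p_i(\bar z)/p_i(z)$.

Call the pair $(v,v')$ \emph{split} iff $t(v)=t(v')$ and $Y(v)\ne Y(v')$.
The odds of a split pair are small once its stage is over.

\begin{lemma}\label{le:after}
The probability that the pair is split and that $\rho_i\ge\beta$ for some $i$ with $\tau_{t(v)}<i\le T$ is $o(k^{-2})$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$.
Let $\xi=Y_{\le j}$ if $Y_{\le j}$ is not light at $i$, and $\xi=\bot$ otherwise.
Given $(D,\Pi_i)$, the variable $\xi$ takes at most $N^5+1$ values.
Condition on $(D,\Pi_i,\pi_F)$.
Let $\mu$ be the joint law of $(z,\xi)$, let $\tilde\mu$ be the product of its marginals, and let $\Delta$ be their total variation distance.
Lemma~\ref{le:pin} gives $\Ex\Delta=O(\delta)$.

Suppose $t(v)=t(v')=j$.
Let $\cZ$ be the set of values $(z,\xi)$ in the support of $\mu$ such that $\xi\ne\bot$, $\xi(v)\ne\xi(v')$ and $p_i(\bar z)\ge\beta p_i(z)$.
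Let $\bar\cZ$ be obtained from $\cZ$ by reversing $z$.
Such a $\xi$ determines $\chi_j$, and prescribes two different colors for $\pi(v)$ and $\pi(v')$.
Therefore $\mu(\bar\cZ)=0$, and
\[
\mu(\cZ)\le\Delta+\tilde\mu(\cZ)\le\Delta+\tilde\mu(\bar\cZ)/\beta\le\Delta+\Delta/\beta.
\]
If $\tau_j<i\le T$ then $\xi\ne\bot$.
Summing over $i$ and $j$ bounds the probability in the statement by $O(kT\delta/\beta)=o(k^{-2})$.
\end{proof}

\subsection{Before the stage is over}

We shall show that many split pairs still have large odds at checkpoint $\tau_{j-1}+1$, where $j$ is their stage.
Let
\[
G_j=(D,\ Y_{<j},\ \tau_{j-1},\ \Pi_{\tau_{j-1}+1},\ E\cap V_j).
\]
This determines $\chi_j$.
For $w\in V_j-F$, let $\gamma_w$ be the conditional law of $\pi(w)$ given $(G_j,\pi_F)$.
It is supported on $U_j$ and does not depend on the order within $V-F$.

\begin{definition}
A source $u$ is \emph{fair} for $w$ iff $1/(\lambda m)\le\gamma_w(u)\le\lambda/m$.
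A wire $w\in V_j-F$ is \emph{open} iff $w\notin E$, $\tau_{j-1}<T$, $|V_j|\le2m$, and the fair sources of each of the two colors of $\chi_j$ have $\gamma_w$-mass at least $1/4$.
\end{definition}

\begin{lemma}\label{le:open}
$\Pr(v\text{ is open})\ge1/2$.
\end{lemma}

\begin{proof}
By Chernoff's bound, with probability $1-o(1)$ every stage satisfies $|V_j|\le2m$ and $|V_j-F|\ge m/4$.
Call this the regular case.

\emph{Most of the mass is fair.}
In the regular case, the sources with $\gamma_v(u)<1/(\lambda m)$ have mass at most $2/\lambda$.
Given only $(D,\pi_F)$, the source $\pi(v)$ is uniform on $|V_{t(v)}-F|$ values.
Apply Lemma~\ref{le:pin} with $G=D$ and $\xi=(\Pi,Y,\tau,E)$, whose entropy is at most $\varepsilon N\log k+3N$.
Every $G_j$ is a function of $(D,\xi)$.
So the expected divergence of $\gamma_v$ from that uniform law is at most $4\varepsilon\log k+12$.
By~(\ref{eq:tail}) with $\theta=\lambda/4$, the expected mass of the sources with $\gamma_v(u)>\lambda/m$ is $O(\varepsilon)$.

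\emph{The law $\gamma_v$ is close to an earlier law.}
For $0\le i\le T$ and any stage $j$, let $\gamma^{ij}$ be the conditional law of $\pi(v)$ given $(D,\Pi_i,Y_{<j},\pi_F)$.
Let $\gamma^\circ$ be $\gamma^{ij}$ for $j=t(v)$ and $i=\tau_{j-1}$.
Put $\xi_{ij}=(\Pi_{i+1},E\cap V_j)$ if $\tau_{j-1}=i$, and $\xi_{ij}=\bot$ otherwise.
On the event $\{t(v)=j,\ \tau_{j-1}=i\}$, conditioning further on $\xi_{ij}$ turns $\gamma^{ij}$ into $\gamma_v$.
Divergences are nonnegative, so Lemma~\ref{le:pin} gives
\begin{align*}
\Ex\,\mathrm{KL}(\gamma_v\|\gamma^\circ)
&\le\frac4N\sum_{i,j}H(\xi_{ij}\mid D,\Pi_i)\\
&\le\frac4N\sum_j\bigl(T+1+c+H(E\cap V_j\mid D)\bigr).
\end{align*}
For the second inequality, spend one bit for each $i$ to say whether $\tau_{j-1}=i$.
The $c$ new bits and the set $E\cap V_j$ have to be described only on these disjoint events.

The sets $V_j$ partition $V$.
By subadditivity and concavity, $\sum_jH(E\cap V_j\mid D)\le NH_2(\Ex|E|/N)$, where $H_2$ is the binary entropy.
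By Lemma~\ref{le:hard}, then,
\[
\Ex\,\mathrm{KL}(\gamma_v\|\gamma^\circ)\le4\varepsilon+4H_2(O(\varepsilon))+o(1).
\]

\emph{The coloring is fresh for the earlier law.}
Fix $i$ and $j$.
Let $D_{<j}$ consist of $t$, $s$ and the colorings $x^{j',y}$ with $j'<j$.
By~(\ref{eq:rect}), given $(D_{<j},\Pi_i)$ the bijection $\pi$ is independent of the remaining colorings.
Hence $Y_{<j}$, its lightness at $i$, and $\gamma^{ij}$ are all determined by $(D_{<j},\Pi_i,\pi,\omega)$.

Let $\kappa_y$ be the divergence from uniform of the law of $x^{j,y}$ given $(D_{<j},\Pi_i)$.
The colorings are independent and uniform a priori, so $\Ex\sum_y\kappa_y\le H(\Pi_i)\le N^2$.
A light value of $Y_{<j}$ has conditional probability below $N^{-5}$.
Therefore
\[
\Ex\bigl[\kappa_{Y_{<j}}\cdot\mathbf 1(Y_{<j}\text{ is light at }i)\bigr]\le N^{-3}.
\]
For $i=0$ all the $\kappa_y$ vanish.
Given $(D_{<j},\Pi_i,\pi,\omega)$, the law of $\chi_j$ has divergence $\kappa_{Y_{<j}}$ from uniform.
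So, on the event that $i=0$ or $Y_{<j}$ is light at $i$, replacing $\chi_j$ by an independent uniform coloring changes probabilities by at most $N^{-3/2}$.

For a uniform coloring, the sum
\[
\Sigma_{ij}=\sum_{u:\ \gamma^{ij}(u)\le N^{-1/2}}(-1)^{\chi_j(u)}\gamma^{ij}(u)
\]
has mean $0$ and variance at most $N^{-1/2}$.
Apply Chebyshev's inequality and a union bound over the $k(T+1)$ pairs $(i,j)$.
With probability $1-o(1)$ we have $|\Sigma_{ij}|\le0.01$ whenever $i=0$ or $Y_{<j}$ is light at $i$.
This covers $i=\tau_{j-1}$.

\emph{Conclusion.}
Use Lemma~\ref{le:hard}, inequality~(\ref{eq:end}), and the inequalities of Markov and Pinsker.
For small $\varepsilon$, all of the following hold with probability at least $1/2$, where $j=t(v)$:
\begin{itemize}
\item we are in the regular case, $v\notin E$ and $\tau_{j-1}<T$;
\item the unfair sources have $\gamma_v$-mass at most $0.01$;
\item $\gamma_v$ and $\gamma^\circ$ are at total variation distance at most $0.01$;
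\item $|\Sigma_{ij}|\le0.01$ for $i=\tau_{j-1}$.
\end{itemize}
At most $\sqrt N$ sources have $\gamma^\circ(u)>N^{-1/2}$.
Their $\gamma_v$-mass is at most $0.01+\sqrt N\lambda/m\le0.02$, so their $\gamma^\circ$-mass is at most $0.03$.
Hence each color has $\gamma^\circ$-mass at least $0.48$, and its fair sources have $\gamma_v$-mass at least $0.46$.
So $v$ is open.
\end{proof}

\begin{lemma}\label{le:before}
With probability $\Omega(k^{-13/10})$ the pair is split, $v,v'\notin E$, and for $j=t(v)$ we have $\tau_{j-1}<T$ and $\rho_{\tau_{j-1}+1}\ge\beta$.
\end{lemma}

\begin{proof}
Fix $j$.
Condition on $G_j$, $a$, $r$, $v_1,\dots,v_r$ and $\pi_F$, but not on the order within $V-F$.
Then $(v,v')$ is a uniform pair of distinct wires of $V-F$, independent of the inputs.
Let $\mu_j$ be the conditional law of $(v,v',\pi(v),\pi(v'))$.
Let $\tilde\mu_j$ be the law in which, given $(v,v')$, the two sources are drawn independently from their marginals.
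By Lemma~\ref{le:pin}, the total variation distance $\Delta_j$ between these laws has expectation $O(\delta)$.

Let $n_j$ be the number of open wires in $V_j-F$.
Let $\cQ_j$ be the set of quadruples $(w,w',u,u')$ in which $w\ne w'$ are open wires of stage $j$, $\chi_j(u)\ne\chi_j(u')$, and both sources are fair for both wires.

Suppose $n_j>0$.
An open wire has at least $m/(4\lambda)$ fair sources of each color.
There are at most $m^2$ pairs $(u,u')$ in $U_j$ with colors $(0,1)$.
If $d(u,u')$ counts the open wires for which both are fair, then over these pairs $\sum d(u,u')\ge n_jm^2/(16\lambda^2)$.
By Cauchy--Schwarz,
\[
|\cQ_j|\ge\sum\bigl(d(u,u')^2-d(u,u')\bigr)\ge\frac{n_j^2m^2}{256\lambda^4}-n_jm^2.
\]
Each quadruple of $\cQ_j$ has $\tilde\mu_j$-weight at least $(N\lambda m)^{-2}$.
Lemma~\ref{le:open} gives $\Ex\sum_jn_j\ge N/4$, and so $\Ex\sum_jn_j^2\ge N^2/(16k)$.
Therefore
\begin{equation}\label{eq:count}
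\sum_j\Ex\,\tilde\mu_j(\cQ_j)\ge\frac1{4096\lambda^6k}-\frac1N.
\end{equation}

Let $\cZ_j\subseteq\cQ_j$ consist of the quadruples with $p_i(u',u)<\beta p_i(u,u')$.
Here $i=\tau_{j-1}+1$, and $p_i$ is taken for $(v,v')=(w,w')$; it is determined by the conditioning and by $w,w'$.
Exchanging $u$ and $u'$ maps $\cQ_j$ to itself and changes $\tilde\mu_j$-weights by a factor of at most $\lambda^4$.
If $\bar\cZ_j$ is the image of $\cZ_j$, we get
\[
\tilde\mu_j(\cZ_j)\le\lambda^4\bigl(\mu_j(\bar\cZ_j)+\Delta_j\bigr).
\]
For each fixed $i$, the actual pair $z$ satisfies $p_i(z)<\beta p_i(\bar z)$ with probability at most $\beta$.
The events $\bar\cZ_j$ for different $j$ are disjoint, so $\sum_j\Ex\,\mu_j(\bar\cZ_j)\le T\beta$.
With~(\ref{eq:count}) this gives
\[
\sum_j\Ex\,\mu_j(\cQ_j-\cZ_j)\ge\frac1{4096\lambda^6k}-\frac1N-\lambda^4T\beta-O(\lambda^4k\delta)=\Omega(k^{-13/10}).
\]
The events $\cQ_j-\cZ_j$ are disjoint, and each of them implies the event in the statement.
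\end{proof}

\subsection{Guessing the stage}\label{sec:guess}

We can now gather the results.

\begin{theorem}\label{th:any}
A protocol that finds a stable agreement with probability at least $2/3$, for all pairs of coherent choice functions over $n$ contracts, has cost $\Omega(n\log n)$.
This remains true if it is required to succeed only when the stable agreement is unique and side~2 chooses the better available contract from each of a private collection of disjoint pairs.
\end{theorem}

\begin{proof}
We first show that the protocol assumed in Section~\ref{sec:setup} cannot exist.
Let $i^*$ be the last checkpoint in $\{1,\dots,T\}$ with $\rho_{i^*}\ge\beta$.
Let $g$ be the stage such that $\tau_{g-1}<i^*\le\tau_g$.
There is at most one such stage; put $g=1$ if $i^*$ or the stage does not exist.
By the first property of the odds, Lemma~\ref{le:hard} applies to $g$.

On the event of Lemma~\ref{le:before} we have $i^*>\tau_{t(v)-1}$.
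Outside the event of Lemma~\ref{le:after} we then also have $i^*\le\tau_{t(v)}$, and so $g=t(v)$.
Hence
\[
\Pr\bigl(t(v)=t(v')=g\ \text{ and }\ v,v'\notin E\bigr)=\Omega(k^{-13/10}).
\]
For large $N$ this contradicts the bound $k^{-3/2}+O(\delta)$ of Lemma~\ref{le:hard}.

Now take a protocol of cost $C$ as in the theorem.
By Lemma~\ref{le:unique}, on our instances it finds $Y$ with probability at least $2/3$.
Repeat it $O(\log(1/\varepsilon))$ times, take the majority answer, and fix the random bits suitably.
This yields a deterministic protocol of cost $O(C\log(1/\varepsilon))$ whose error on the random instance is at most $\varepsilon$.
Its cost must exceed $\varepsilon N\log k$.
Since $\varepsilon$ is an absolute constant, $C=\Omega(n\log n)$.
\end{proof}

\section{Open problems and future work}\label{sec:open}

\begin{enumerate}
\item For error-free protocols that may output any stable agreement, the expected communication lies between $\Omega(n\log n)$ and $(1+o(1))n\log n$. Is the leading constant~1?
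\item Can a deterministic protocol find some stable agreement with $(2-\eta)n\log n$ bits, for a fixed $\eta>0$?
\item Side~1's choice function in Section~\ref{sec:any} has a description of exponential size, and no law of aggregate demand is imposed on it. What is the cost when both functions come from gross substitutes valuations? Our proofs do not cover this case, nor the marriage problem considered in~\cite{GNOR}.
\end{enumerate}

\section{Conclusion}\label{sec:concl}

For general coherent choice functions, the information that Lehmann's algorithm makes the parties share cannot be substantially reduced.
No protocol finds the same agreement with a constant fraction fewer bits.
Accepting an arbitrary stable agreement saves at most a constant factor, although checking such an agreement takes only a linear number of bits.

\end{document}
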